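# Prescribed Search Radii in a Projection Algorithm for Equilibrium Problems: A Sharp Threshold and Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract**

The projection algorithm of Iusem and Sosa for finite dimensional equilibrium problems seeks a most violated constraint in a ball whose radius is computed from the iterates. Its authors left open whether radii $r_m\to\infty$ fixed in advance can be used instead. We prove that such a schedule guarantees convergence to a solution, for all solvable problems that are monotone on an open convex neighborhood of the feasible set, if and only if $\sum r_m^{-2}=\infty$. For a linear monotone operator on the whole space, a faster schedule works exactly when the operator is skew symmetric or paramonotone. If monotonicity is weakened to pseudomonotonicity, or required only on the feasible set, then no schedule works for all problems. For each schedule we construct solvable smooth variational inequalities of these two kinds, in dimensions two and five, on which the exact unrelaxed iterates stay away from all solutions.

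**Keywords:** Equilibrium Problems, Projection Methods, Most Violated Constraint Control, Lower Bounds.

## 1 Introduction

Let $K\subset\mathbb R^n$ be nonempty, closed and convex, and let $f:K\times K\to\mathbb R$ be continuous, with the following properties:

P1. $f$ vanishes on the diagonal.

P2. $f$ is convex in its second argument.

The *Equilibrium Problem*, in the format of [4], is

$$\text{EP: find } \bar x\in K \text{ with } f(\bar x,y)\ge0 \text{ for every } y\in K.$$

Our examples are *variational inequalities*, for which $f(x,y)=\langle F(x),y-x\rangle$ with a continuous operator $F$. Recall that $f$ is *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y$, and *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$. We call $f$ *monotone near $K$* if, for some open convex $U\supset K$, it extends to a monotone function on $U\times U$ that is convex in its second argument. This covers all monotone problems with $K=\mathbb R^n$, as well as the situation of [9, Proposition 4.2(ii)].

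Put $L_f(y)=\{x\in K: f(y,x)\le0\}$ and $Y_f=\bigcap_{y\in K}L_f(y)$. Algorithm 1 of Iusem and Sosa [9] approximately maximizes $f(\cdot,x^m)$ over the points of $K$ with norm at most $\rho_m+1$, where $\rho_m=\max_{j\le m}\|x^j\|$. It then moves $x^m$ toward its projection onto $L_f(y^m)$, where $y^m$ is the point found. The iterates converge to a solution whenever $Y_f\ne\emptyset$ [9, Corollary 3.3].

The rule for the radii is the main novelty of that algorithm. At the end of their Section 3, the authors suggest that it cannot be replaced by a prescribed sequence tending to infinity, such as $\rho_m=m$. They give no counterexample, and report convergence for such radii only when $f$ is a skew symmetric bilinear form.

We settle this question. A *schedule* is a sequence $r_m\ge1$, not necessarily monotone, with $r_m\to\infty$. It is *safe* for a problem if every run of the algorithm with these radii converges to a solution. The results are the following.

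a) A schedule is safe for all solvable problems that are monotone near $K$ if and only if $\sum r_m^{-2}=\infty$ (Corollary 3.4). No growth condition is imposed on $f$. Thus, for this class, $r_m=\sqrt{m+1}$ is safe and $r_m=m+1$ is not.

b) Let $\sum r_m^{-2}<\infty$, and let $F$ be linear and monotone on $K=\mathbb R^n$. Then the schedule is safe if and only if $F$ is skew symmetric or paramonotone (Theorem 4.1).

c) Every schedule fails for some solvable, smooth, pseudomonotone variational inequality on $\mathbb R^2$ (Theorem 5.1).

d) Every schedule fails for some solvable, smooth, monotone variational inequality on $\mathbb R^2_+\times\mathbb R^3$ (Theorem 5.3). The failing run uses exact, unique maximizers and unrelaxed projections.

Items (c) and (d) confirm the suggestion in [9], while (a) shows that it does not hold for problems that are monotone near $K$.

Most violated constraint control goes back to [1]. Projection methods for convex inequalities are usually analyzed under a bound on the subgradients that is uniform over the constraints [2], [6]. That bound is lost when the radii diverge. Infinite families of constraints under other controls are studied in [10]. Many later methods for EP avoid the maximization step altogether; see [12], [7] and the survey [3]. We know of no later work on the question above.

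The closest result that we know is due to Borodin and Kopecká [5], who build on the weak greedy algorithms of [13]. They allow projection onto any set whose distance is at least $t_m$ times the largest distance. They show that $\sum t_m^2=\infty$ is the exact condition ensuring a feasible weak cluster point. Our sufficiency proof uses the same summation argument. The necessity statements need different constructions, because here the sets must come from one equilibrium problem and are selected by maximizing $f$.

Section 2 contains an error bound. Section 3 proves (a), with rate estimates, Section 4 proves (b), and Section 5 proves (c) and (d).

## 2 Preliminaries

By [9, Theorem 2.1], every point of $Y_f$ solves EP. If $f$ is pseudomonotone, and in particular if it is monotone, the converse follows from the definition.

For $q\ge0$ we consider the following assumption.

$A_q$) There is an open convex $U\supset K$ to which each $f(y,\cdot)$, $y\in K$, extends as a finite convex function, in such a way that

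$$\sup_{y\in K}\frac{f(y,z)}{(1+\|y\|)^q}<\infty\qquad\text{for each } z\in U.$$

**Lemma 2.1.** *Under $A_q$, for each bounded $B\subset K$ there is $C>0$ such that*

$$f(y,x)\le C(1+\|y\|)^q\operatorname{dist}(x,L_f(y))\qquad(x\in B,\ y\in K).\tag{1}$$

**Proof**: Choose $\delta>0$ so that the closed $\delta$-neighborhood $B'$ of $B$ lies in $U$. Cover the compact set $B'$ by finitely many simplices contained in $U$. Applying $A_q$ at their vertices and using convexity, we get $C'>0$ with $f(y,z)\le C'(1+\|y\|)^q$ for all $y\in K$ and $z\in B'$.

Let $x'$ be the projection of $x$ onto $L_f(y)$, and put $\Delta=\|x-x'\|$. We may assume $\Delta>0$. The point $z=x+\delta(x-x')/\Delta$ lies in $B'$, and $x=(\Delta z+\delta x')/(\Delta+\delta)$. Since $f(y,x')\le0$, convexity gives (1) with $C=C'/\delta$. □

**Proposition 2.2.**

*i) A variational inequality with $\|F(y)\|\le C(1+\|y\|)^q$ on $K$ satisfies $A_q$, and (1) holds with this $C$.*

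*ii) If $f$ is monotone near $K$, then it satisfies $A_1$.*

**Proof**: i) The function $f(y,\cdot)$ is affine, with Lipschitz constant $\|F(y)\|$.

ii) For $z\in U$, the finite convex function $f(z,\cdot)$ has an affine minorant on $U$. Hence $f(y,z)\le-f(z,y)\le C_z(1+\|y\|)$. □

Item (ii) is a version for bifunctions of the familiar estimate behind local boundedness of monotone operators [11].

## 3 A projection method with prescribed radii for EP

The data are radii $r_m\ge1$, relaxation parameters $\lambda_m\in[\alpha,1]$ with $\alpha>0$, and tolerances $\varepsilon_m\ge0$ with $\varepsilon_m\to0$. Overrelaxation is allowed in [9]; we exclude it so that the iterates remain in $K$. We assume that the sets $K_m$ below are nonempty. For a schedule, this holds after discarding finitely many terms.

**Algorithm R.**

**Initial step:** Take $x^0\in K$.

**Iterative step:** Given $x^m$,

a) put $K_m=\{y\in K:\|y\|\le r_m\}$;

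b) select $y^m\in K_m$ with $f(y^m,x^m)\ge\max_{y\in K_m}f(y,x^m)-\varepsilon_m$;

c) put $x^{m+1}=(1-\lambda_m)x^m+\lambda_mP_{L_f(y^m)}(x^m)$.

Here $P_C$ is the orthogonal projection onto $C$. A *run* is any sequence obtained in this way, for any admissible $x^0$, $\lambda_m$, $\varepsilon_m$ and $y^m$. It is *exact* if $\lambda_m=1$ and $\varepsilon_m=0$ for all $m$. We write

$$v_m=f(y^m,x^m),\qquad \Delta_m=\operatorname{dist}(x^m,L_f(y^m)).$$

**Lemma 3.1.** *Suppose that $Y_f\ne\emptyset$.*

*i) For every $\bar x\in Y_f$,*

$$\|x^{m+1}-\bar x\|^2\le\|x^m-\bar x\|^2-\alpha\Delta_m^2.\tag{2}$$

*Hence $\{x^m\}$ is bounded, $\alpha\sum\Delta_m^2\le\operatorname{dist}(x^0,Y_f)^2$, and any cluster point lying in $Y_f$ is the limit of the whole sequence.*

*ii) If $r_m\to\infty$ and $\liminf v_m\le0$, then $\{x^m\}$ converges to a point of $Y_f$.*

**Proof**: Inequality (2) is the standard Fejér inequality [9, (11)], since $\lambda_m(2-\lambda_m)\ge\alpha$. The rest of (i) follows at once.

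For (ii), take a subsequence along which $\limsup v_m\le0$ and $x^m\to\bar x$. Each $z\in K$ eventually belongs to $K_m$, and then $f(z,x^m)\le v_m+\varepsilon_m$. So $f(z,\bar x)\le0$, and $\bar x\in Y_f$. □

For a given $q$, put $T_N=\sum_{m<N}r_m^{-2q}$, where $1\le N\le\infty$.

**Theorem 3.2.** *Suppose that $Y_f\neq\emptyset$ and that $A_q$ holds. Let $C$ be a constant for which (1) holds at all iterates.*

*i) For every finite $N$,*

$$\min_{m<N}v_m\le\frac{2^qC\operatorname{dist}(x^0,Y_f)}{\sqrt{\alpha T_N}}.\tag{3}$$

*ii) If $r_m\to\infty$ and $T_\infty=\infty$, then $\{x^m\}$ converges to a point of $Y_f$.*

**Proof**: By (1), $v_m\le C(2r_m)^q\Delta_m$. Therefore

$$\sum_m r_m^{-2q}\max\{v_m,0\}^2\le 4^qC^2\alpha^{-1}\operatorname{dist}(x^0,Y_f)^2.$$

This gives (3). If $T_\infty=\infty$, it also gives $\liminf v_m\le0$, and Lemma 3.1(ii) applies. □

Both parts are sharp for $q\ge1$. Let $J(y_1,y_2)=(-y_2,y_1)$.

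**Proposition 3.3.** *Take $q\ge1$, any radii $r_m\ge1$, and $N\le\infty$ with $T_N<\infty$. Put $a=\min\{1,2^{-q}T_N^{-1/2}\}$ and*

$$F(\eta,\zeta)=(a\eta,\ \|\zeta\|^{q-1}J\zeta),\qquad(\eta,\zeta)\in K=\mathbb R\times\mathbb R^2.$$

*Then $\|F(y)\|\le(1+\|y\|)^q$, and both $Y_f$ and the solution set equal $\{0\}$. There is a unit vector $x^0$ from which every exact run satisfies $\|x^m\|>1/2$ and $v_m>a/16$ for all $m<N$.*

**Proof**: The growth bound is clear. The operator vanishes only at $0$, and $f(y,0)=-a\eta^2\le0$, which identifies the two sets.

Put $e_m=(2/r_m)^q$ and $e_{-1}=e_0$, so that $a^2\sum_{m<N}e_m^2\le1$. Write $x^m=(p_m,z^m)$. Choose a unit vector $x^0$ with $\|z^0\|=ae_0/4$ and $p_0>0$; then $p_0\ge\sqrt{15}/4$. We prove by induction that

$$\tfrac12<p_m\le1,\qquad 0<\|z^m\|\le ae_{m-1}/4.\tag{4}$$

We have

$$f((\eta,\zeta),x^m)=a\eta(p_m-\eta)+\|\zeta\|^{q-1}\langle J\zeta,z^m\rangle.$$

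For fixed $\eta$, the best $\zeta$ has maximal norm and makes $J\zeta$ a positive multiple of $z^m$. The resulting value is $a\eta(p_m-\eta)+R\|z^m\|$, where $R=(r_m^2-\eta^2)^{q/2}$. Every maximizer of this expression satisfies $0<\eta\le p_m/2$, and so $1/R\le e_m$.

The next iterate is $x^m-\mu(a\eta,Rz^m/\|z^m\|)$, where

$$0<\mu=\frac{v_m}{a^2\eta^2+R^2}\le\frac a4(e_m^2+e_{m-1}e_m).$$

Summing the decrements of the first coordinate, we get

$$p_0-p_{m+1}\le\frac{a^2}{8}\sum_{j\le m}(e_j^2+e_{j-1}e_j)\le\frac38.$$

Hence $p_{m+1}>1/2\ge\eta$. The vector $z^{m+1}$ is a multiple of $z^m$, and $f(y^m,x^{m+1})=0$. It follows that $\|z^{m+1}\|=a\eta(p_{m+1}-\eta)/R$, which lies in $(0,ae_m/4]$. This proves (4).

Finally, testing the point $(p_m/2,0)$ gives $v_m\ge ap_m^2/4>a/16$. □

**Corollary 3.4.**

*i) A schedule is safe for all solvable problems that are monotone near $K$ if and only if $\sum r_m^{-2}=\infty$.*

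*ii) For $q\ge1$, a schedule is safe for all problems satisfying $A_q$ and $Y_f\neq\emptyset$ if and only if $\sum r_m^{-2q}=\infty$.*

**Proof**: Sufficiency follows from Theorem 3.2(ii), together with Proposition 2.2(ii) in case (i). Necessity follows from Proposition 3.3 with $N=\infty$. For $q=1$, its operator is linear and monotone. □

We comment on the rates. For $T_N\ge1$, Proposition 3.3 matches (3) up to a factor depending only on $q$, with a problem that depends on $N$. For $q=1$ and $r_m=(m+1)^\beta$, the worst case order is thus $N^{\beta-1/2}$ when $0\le\beta<1/2$, and $(\log N)^{-1/2}$ when $\beta=1/2$.

The proposition also applies to Algorithm 1 of [9] itself. The norms of the iterates do not increase, by (2), so that algorithm uses $r_m=2$. Its violations can therefore exceed $1/(16\sqrt N)$ for $N$ iterations, for a linear monotone operator of norm one on $\mathbb R^3$.

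## 4 Linear monotone problems

We now determine how far the skew symmetric case of [9] extends among linear operators. Let $K=\mathbb R^n$ and $F(y)=Ay$, where $S=(A+A^t)/2$ is positive semidefinite. Put $H=\ker S$ and $Z=\ker A$. If $Ax=0$, then $\langle Sx,x\rangle=0$, so $Sx=0$ and $A^tx=0$. The same holds with $A$ and $A^t$ interchanged. Thus $Z=\ker A^t\subset H$.

The solution set is $Z$. The equality $H=Z$ characterizes paramonotone linear operators [8].

**Theorem 4.1.** *Let $\sum r_m^{-2}<\infty$.*

*i) If $S=0$ or $H=Z$, then the schedule is safe for this problem.*

*ii) Otherwise, there is a nonempty open set of initial points from each of which the exact run is unique and stays at positive distance from $Z$.*

**Proof**: Note that $f(y,x)=\langle y,A^tx\rangle-\langle Sy,y\rangle$.

i) If $S=0$, which is the case reported in [9], then

$$r_m\|A^tx^m\|-\varepsilon_m\le v_m\le\|A\|r_m\Delta_m.$$

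So $A^tx^m\to0$, and Lemma 3.1(i) gives the result.

If $H=Z$, then $\langle Sy,y\rangle\ge c\|Ay\|^2$ for some $c>0$. Hence $f(y,z)\le\|z\|^2/(4c)$. Thus $A_0$ holds, and Theorem 3.2(ii) applies.

ii) Let $P$ be the projection onto $H$ and $Q=I-P$. The subspace

$$V=\{x:PA^tx=0\}=(AH)^\perp$$

is proper, because $H\ne Z$. Since $\{0\}\ne H^\perp\subset Z^\perp=\operatorname{ran}A^t$, there is a unit vector $\hat x$ with $0\neq A^t\hat x\in H^\perp$. Then $\hat x\in V\setminus Z$. Let $\sigma_1$ and $\sigma_2$ be the smallest and largest positive eigenvalues of $S$. All constants below depend only on $A$, $\hat x$ and the schedule.

Consider one exact step, with radius $r$, from a point $x\notin V$, and put $b=A^tx$. The gradient $b-2Sy$ of the concave function $f(\cdot,x)$ never vanishes, because $Pb\ne0$. The maximizers therefore form a convex subset of the sphere, so there is only one. It satisfies

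$$(2S+\nu I)y=b,\qquad \nu>0,\qquad\|y\|=r.\tag{5}$$

In particular $f(y,x)>0$. Equation (5) implies $y\perp Z$, whence $\|Ay\|\ge cr$ with $c>0$. It also gives

$$\|Qy\|\le\frac{\|Qb\|}{2\sigma_1},\qquad\langle(S+\nu I)Qy,Qy\rangle\ge\frac{\sigma_1}{2\sigma_2}\|Qy\|\,\|Qb\|.\tag{6}$$

The next iterate is $x^+=x-\Delta Ay/\|Ay\|$, where $\Delta$ is the step length. Since $APy\perp V$, we obtain

$$\|P_V(x^+-x)\|\le\frac{\Delta\|A\|\,\|Qy\|}{cr}\le C\|x\|\frac{\Delta}{r}.\tag{7}$$

Moreover, $f(y,x^+)=0$, and (5) gives $\langle Qy,b\rangle=2\langle Sy,y\rangle+\nu\|Qy\|^2$. Using (6),

$$\begin{aligned}\langle Py,A^tx^+\rangle&=-\langle(S+\nu I)Qy,Qy\rangle+\langle AQy,x-x^+\rangle\\&\le\|Qy\|\Big(\|A\|\Delta-\frac{\sigma_1}{2\sigma_2}\|Qb\|\Big).\end{aligned}\tag{8}$$

Now take a small $\tau>0$ and any $x^0\notin V$ with $\|x^0-\tau\hat x\|<\tau^2$. Suppose that $x^0,\dots,x^m\notin V$. By (2), $\|x^j\|\le\tau+\tau^2$ and $\sum\Delta_j^2\le(\tau+\tau^2)^2$. Summing (7) and using the Cauchy–Schwarz inequality, we find

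$$\|P_Vx^j-\tau\hat x\|=O(\tau^2)\qquad(j\le m+1),$$

uniformly in $m$. Then $\|x^j-P_Vx^j\|^2=\|x^j\|^2-\|P_Vx^j\|^2=O(\tau^3)$, so

$$\|x^j-\tau\hat x\|=O(\tau^{3/2})\qquad(j\le m+1).\tag{9}$$

Consequently $\Delta_m=O(\tau^{3/2})$, whereas $\|QA^tx^m\|\ge\tau\|A^t\hat x\|-O(\tau^{3/2})$. For $\tau$ small enough, independently of $m$, we get $Qy^m\ne0$ from (5), and the right side of (8) is negative. Hence $x^{m+1}\notin V$.

By induction, all maximizers are unique and (9) holds for all $j$. Since $\operatorname{dist}(\tau\hat x,Z)$ is a fixed positive multiple of $\tau$, the result follows. □

Item (ii) already applies to $F(y_1,y_2)=(y_1+y_2,-y_1)$. This is the Lagrangian operator for minimizing $y_1^2/2$ subject to $y_1=0$.

## 5 Counterexamples for arbitrary schedules

The examples in this section depend on the schedule. This is unavoidable, because every problem with $Y_f\ne\emptyset$ has a safe schedule of its own. Indeed, by uniform continuity on bounded sets, for each large integer $j$ there is $\eta_j\in(0,1]$ such that $f(y,x)\le1/j$ whenever $\|x\|,\|y\|\le j$ and $\operatorname{dist}(x,L_f(y))\le\eta_j$. Use the radius $j$ for $\lceil\eta_j^{-2}\rceil$ consecutive iterations. Since $\sum\Delta_m^2<\infty$, all but finitely many of these blocks contain an index with $\Delta_m\le\eta_j$. Lemma 3.1(ii) then applies.

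The first example has the same sets $L_f(y)$ as the skew symmetric operator $J$.

**Theorem 5.1.** *For every schedule there is a $C^\infty$ function $\omega\ge1$ on $K=\mathbb R^2$ with the following properties. The variational inequality with $F(y)=\omega(y)Jy$ is pseudomonotone and has the unique solution $0$. Every run from $x^0=(\cos\frac12,\sin\frac12)$ with all $\varepsilon_m\le1$ satisfies $\|x^m\|\ge1/2$ for all $m$.*

**Proof**: For any positive $\omega$, the numbers $f(x,y)=\omega(x)\langle Jx,y\rangle$ and $f(y,x)$ have opposite signs or both vanish. So $f$ is pseudomonotone, and $0$ is the only solution. In polar coordinates,

$$f(y,x)=\omega(y)\|y\|\,\|x\|\sin(\arg x-\arg y).$$

Put $\gamma_j=2^{-j-1}$. Let $c^j$ have norm $r_j$ and argument $\gamma_j-\gamma_{j+2}$. Choose a closed disc $B_j$ centered at $c^j$, of radius at most $1/2$, that lies in the sector $\gamma_{j+1}<\arg y<\gamma_j$ and misses the finitely many $K_m$ with $r_m<r_j$. These discs are disjoint and form a locally finite family.

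Take smooth functions $\beta_j:\mathbb R^2\to[0,1]$, supported in $B_j$, with $\beta_j(c^j)=1$. Define $\omega=1+\sum W_j\beta_j$, where the weights satisfy

$$\tfrac12W_m\sin\gamma_{m+2}>1+r_m\big(1+\max\{W_j:j>m,\ r_j\le r_m\}\big)\tag{10}$$

and the maximum of the empty set is $0$. To obtain such weights, order the indices by increasing radius, and by decreasing index when radii are equal. Each index has finitely many predecessors, and (10) defines $W_m$ in terms of these.

We claim that $\gamma_m\le\arg x^m\le1/2$ and $x^m_1\ge\cos\frac12$. Suppose this holds at $m$. Then $1/2\le\|x^m\|\le1$, by (2). So $f(c^m,x^m)$ is at least the left side of (10). At any point of $K_m$ outside $B_0\cup\dots\cup B_m$, the value of $f(\cdot,x^m)$ is at most the right side of (10) minus $1$.

It follows that $y^m\in B_0\cup\dots\cup B_m$ and $v_m>0$. Therefore $\gamma_{m+1}<\arg y^m<\arg x^m$. The projection of $x^m$ onto $L_f(y^m)$ is a positive multiple of $y^m$, so $\arg x^{m+1}$ lies between $\arg y^m$ and $\arg x^m$. The step has direction $-Jy^m$, whose first coordinate is positive. This proves the claim and the theorem. □

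Multiplying by a weight does not preserve monotonicity, so the monotone example needs another mechanism. Lemma 2.1 used room around $K$. Without that room, a constraint may be arbitrarily steep in a direction normal to the boundary. We will make the iterates spend many iterations leaving a face of $K$ by very short steps. One further step returns them to that face, and the process repeats.

Write points of $\mathbb R^5$ as $(u,t)$, with $u=(p,d,w)$ and $t=(t_1,t_2)$. Put

$$E=\{u:p\ge0,\ d\ge0\},\qquad K=E\times\mathbb R^2.$$

Given a convex $C^\infty$ function $\Phi:\mathbb R\to\mathbb R$ that vanishes on $(-\infty,0]$, define

$$\varphi(t)=t_2-\Phi(t_1-t_2),\qquad \ell(u,t)=p+d\,\varphi(t)+wt_1,\qquad F=(\nabla_u\ell,-\nabla_t\ell).\tag{11}$$

On $K$, the function $\ell$ is linear in $u$ and concave in $t$. Hence the function $f$ associated with $F$ satisfies

$$f((u,t),(u',t'))\le\ell(u',t)-\ell(u,t'),\tag{12}$$

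with equality when $u=0$. The right side is antisymmetric, so $f$ is monotone on $K$. The origin is a solution, since $F(0)=(1,0,0,0,0)$. Every solution has $p=0$, since the first component of $F$ is identically $1$.

**Lemma 5.2.** *Consider an exact step with radius $r$ from $(u,0)\in K$, where $w+d\ne0$.*

*i) The function $\ell(u,\cdot)$ has a unique maximizer $t$ in the disc of radius $r$, and $(0,t)$ is the only possible choice in step (b). The next iterate is $(u^+,0)$, where $u^+$ is the projection of $u$ onto $\{u'\in E:\ell(u',t)\le0\}$. If $d=0$, then $t=(r\operatorname{sign}w,0)$.*

*ii) Suppose that $w>0$ and $d\le w/10$. Put $s=t_1-t_2$ and $\theta=d\,\Phi'(s)$. Then*

$$\theta<w/2,\qquad t_1\ge r/3,\qquad s\le r,\qquad rw/\sqrt2\le\ell(u,t)\le p+r(w+d).$$

*Moreover, if $s\le r/2$, then $\theta>w/10$.*

**Proof**: i) The components of $\nabla_t\ell$ add up to $w+d\neq0$. So the maximizers form a convex subset of the circle $\|t\|=r$, and there is just one. By (12),

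$$f((u',t'),(u,0))\le\ell(u,t')-p'\le\ell(u,t'),$$

with equality throughout if $u'=0$. A maximizer in step (b) must therefore have $t'=t$, and the norm constraint forces $u'=0$. The equality case of (12) also shows that $L_f((0,t))=\{u'\in E:\ell(u',t)\le0\}\times\mathbb R^2$. The last assertion is clear.

ii) The maximizer satisfies

$$t=r\,\frac{(w-\theta,\ d+\theta)}{\|(w-\theta,\ d+\theta)\|}.$$

If $\theta\ge w/2$, then $s\le0$ and so $\theta=0$, a contradiction. Thus both components are nonnegative, and the denominator is at most $w+d\le11w/10$. This gives $t_1\ge r/3$ and $s\le r$. If $\theta\le w/10$, it gives $s\ge7r/11>r/2$.

The lower bound for $\ell(u,t)$ follows by testing $(r,r)/\sqrt2$. The upper bound follows from $\varphi(t)\le t_2$. □

**Theorem 5.3.** *For every schedule there is a function $\Phi$ as above for which the exact run for the monotone problem (11), started at $x^0=(\frac45,0,\frac35,0,0)$, is unique and stays at distance at least $1/2$ from the solution set.*

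**Proof**: Fix a convex $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,0]$ and $\psi'=1$ on $[1,\infty)$. Then $0\le\psi'\le1$, and $z-1\le\psi(z)\le z$ for $z\ge0$. We build $\Phi$ as a sum of rescaled translates of $\psi$. By (2), all iterates have norm at most $1$.

Call $s=t_1-t_2$ the *position* of an iteration, with $t$ as in Lemma 5.2. Suppose that we add to $\Phi$ a nonnegative term that vanishes at this position. Then $\ell(u,\cdot)$ does not increase anywhere, and $\ell(\cdot,t)$ is unchanged. So the iteration is unchanged too.

We construct indices $m_k$, numbers $\sigma_k\geq0$ and functions $\Phi_k$ such that the run for $\Phi_k$ has the following properties.

C1) Lemma 5.2(i) applies at every iteration $m<m_k$, and the positions of these iterations are at most $\sigma_k$.

C2) The first coordinate does not increase up to time $m_k$, and $x^{m_k}=(p,0,w,0,0)$ with $p\ge\frac12+2^{-k-2}$ and $w>0$.

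C3) $r_m\ge2\sigma_k+1$ for all $m\ge m_k$.

These hold for $m_0=0$, $\sigma_0=0$ and $\Phi_0=0$. Assume that they hold at $k$, and put $\sigma_{k+1}=r_{m_k}$. Choose $N\ge1$ so that

$$r_m\ge\max\big\{2\sigma_{k+1}+1,\ 2^{k+6},\ 3(\sigma_k+3+\Phi_k(\sigma_k+1))\big\}\qquad(m\ge m_k+N).\tag{13}$$

Put $m_{k+1}=m_k+N+2$ and $s_j=\sigma_k+(j-1)/(2N)$ for $1\le j\le N$. For a large parameter $\Lambda$, define

$$\Phi_{k+1}(s)=\Phi_k(s)+\sum_{j=1}^N\psi\big(\Lambda^j(s-s_j)\big).$$

By C1, this leaves the first $m_k$ iterations unchanged. Let $I_j=[s_j,s_j+\Lambda^{-j}]$ for $j\le N$, and $I_{N+1}=\{r_{m_k}\}$. We follow the next $N+2$ iterations for $\Phi_{k+1}$. The symbols $O$ and $o$ refer to $\Lambda\to\infty$, with all earlier choices fixed.

*Leaving the face $d=0$.* We claim that, for $j=N+1,N,\dots,1$, at iteration $m_k+N+1-j$:

- the position lies in $I_j$;
- $d=O(\Lambda^{-j})$;
- $p$ and $w$ differ by $O(\Lambda^{-2})$ from their values at time $m_k$.

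The last two properties ensure that Lemma 5.2(ii) applies for large $\Lambda$. For $j=N+1$, the claim follows from C2 and Lemma 5.2(i).

Suppose that the claim holds for $j+1$, where $1\le j\le N$. Let $r$ be the current radius and $s\in I_{j+1}$ the current position. The terms of the sum with index greater than $j$ contribute at most $1$ at $s$. Hence

$$-\varphi(t)=\Lambda^j(s-s_j)+O(\Lambda^{j-1}),\qquad\frac1{2N}\le s-s_j\le r.$$

The projection of $u$ onto the halfspace $\ell(\cdot,t)\le0$ is $u-\mu(1,\varphi(t),t_1)$, where

$$0<\mu=\frac{\ell(u,t)}{1+\varphi(t)^2+t_1^2}=O(\Lambda^{-2j}).$$

This point lies in $E$, so it equals $u^+$. Thus $p$ and $w$ decrease by $O(\Lambda^{-2})$, and $d^+=O(\Lambda^{-j})$. By Lemma 5.2(ii), for large $\Lambda$,

$$\Lambda^jd^+\ge(1-o(1))\frac{\ell(u,t)}{s-s_j}\ge(1-o(1))\frac{w}{\sqrt2}>\frac{w^+}2.\tag{14}$$

Let $s^+$ be the next position, and put $\theta^+=d^+\Phi_{k+1}'(s^+)$.

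If $s^+\ge s_j+\Lambda^{-j}$, then $\Phi'_{k+1}(s^+)\ge\Lambda^j$. So $\theta^+>w^+/2$ by (14), contrary to Lemma 5.2(ii).

If $s^+\le s_j$, then $s^+$ is at most half the next radius, by C3. Also $\Phi'_{k+1}(s^+)=O(\Lambda^{j-1})$, so $\theta^+=O(\Lambda^{-1})<w^+/10$. This again contradicts Lemma 5.2(ii).

Hence $s^+\in I_j$, and the claim is proved.

*Returning to the face.* At iteration $m_k+N$ we have $s\in I_1$ and $d=O(\Lambda^{-1})$. By Lemma 5.2(ii) and (13),

$$\varphi(t)=t_1-s-\Phi_{k+1}(s)\ge \frac r3-(\sigma_k+1)-\Phi_k(\sigma_k+1)-1\ge1.$$

We assert that

$$u^+=(p-\mu,\ 0,\ w-\mu t_1),\qquad\mu=\frac{p+t_1w}{1+t_1^2}.\tag{15}$$

Since $\|u\|\le1$, we have $\mu\le1/|t_1|\le3/r$. So this point lies in $E$, and it satisfies $\ell(u^+,t)=0$. Furthermore,

$$u-u^+=\mu(1,\varphi(t),t_1)+(\mu\varphi(t)-d)(0,-1,0).$$

Both coefficients are nonnegative for large $\Lambda$, because $\mu\ge1/(2+2r^2)$. These are the optimality conditions for the projection, so (15) holds. Note that $w^+=-p^+/t_1<0$.

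At iteration $m_k+N+1$ we thus have $d=0$ and $w<0$. With $r$ now denoting the radius of this iteration, $t=(-r,0)$ and $\varphi(t)=0$. Formula (15) holds again, with $0<\mu\le1/r$. It gives $d^+=0$ and $w^+=p^+/r>0$.

*Completing the induction.* By (13), the total decrease of $p$ over these $N+2$ iterations is at most $o(1)+4\cdot2^{-k-6}$. Fix $\Lambda$ so large that all the estimates above hold and this decrease is at most $2^{-k-3}$. Then C2 holds at $k+1$. All positions used are at most $r_{m_k}=\sigma_{k+1}$, which gives C1, and C3 follows from (13).

Finally, $\sigma_{k+1}\ge2\sigma_k+1$, so $\sigma_k\to\infty$. The limit $\Phi=\lim\Phi_k$ is therefore a locally finite sum. It is convex and $C^\infty$, and it vanishes on $(-\infty,0]$. The difference $\Phi-\Phi_k$ is nonnegative and vanishes on $(-\infty,\sigma_k]$. So the runs for $\Phi$ and $\Phi_k$ agree up to time $m_k$, for every $k$. Hence $p\ge1/2$ along the whole run, whereas $p=0$ at every solution. □

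The same proof applies to the zero-sum game whose equilibrium function is the right side of (12). For that function, step (b) is a convex program. The proof uses $\lambda_m=1$ to return exactly to the face $d=0$. We do not know whether every schedule also fails for some monotone problem when the $\lambda_m$ are bounded away from $1$.

Theorem 5.3 determines how far the margin $1$ in the radius rule of [9] can be enlarged.

**Corollary 5.4.** *Let $\delta_m\ge1$ be prescribed, and run Algorithm R with $r_m=\max_{j\le m}\|x^j\|+\delta_m$. The following are equivalent.*

*i) $\liminf\delta_m<\infty$.*

*ii) Every run converges to a solution, for every solvable pseudomonotone problem.*

*iii) Every run converges to a solution, for every solvable monotone problem.*

**Proof**: Assume (i). We follow the argument of [9]. By Lemma 3.1(i), the iterates are bounded and $\Delta_m\to0$. Take a subsequence along which $\delta_m$ is bounded and $x^m\to\bar x$. Along it $y^m$ is bounded, so continuity gives $\limsup v_m\le0$. Hence $f(z,\bar x)\le0$ for all $z\in K$ with $\|z-\bar x\|<1$.

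For $y\in K$ and small $\tau>0$, put $z=\bar x+\tau(y-\bar x)$. By P1 and P2, $0\le\tau f(z,y)+(1-\tau)f(z,\bar x)$, so $f(z,y)\ge0$. Letting $\tau\to0$ shows that $\bar x$ solves EP. By pseudomonotonicity $\bar x\in Y_f$, and Lemma 3.1(i) gives (ii).

Clearly (ii) implies (iii).

If $\delta_m\to\infty$, apply Theorem 5.3 to the schedule $1+\delta_m$. Its run has $\max_{j\le m}\|x^j\|=1$ for all $m$, so it is also a run under the present rule. Thus (iii) fails. □

These obstructions are specific to most violated constraint control. Suppose that step (b) instead maximizes $\operatorname{dist}(x^m,L_f(y))$ over $K_m$ to within $\varepsilon_m$, as in Algorithm 4 of [9], and that $Y_f\ne\emptyset$. For any schedule and any fixed $z\in K$, we eventually have $\operatorname{dist}(x^m,L_f(z))\le\Delta_m+\varepsilon_m$, which tends to $0$. All cluster points then lie in $Y_f$, so every schedule is safe for that control.

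## References

[1] Agmon, S. The relaxation method for linear inequalities. *Canadian Journal of Mathematics* **6** (1954) 382-392.

[2] Bauschke, H.H., Borwein, J.M. On projection algorithms for solving convex feasibility problems. *SIAM Review* **38** (1996) 367-426.

[3] Bigi, G., Castellani, M., Pappalardo, M., Passacantando, M. Existence and solution methods for equilibria. *European Journal of Operational Research* **227** (2013) 1-11.

[4] Blum, E., Oettli, W. From optimization and variational inequalities to equilibrium problems. *The Mathematics Student* **63** (1994) 123-145.

[5] Borodin, P.A., Kopecká, E. Convergence of remote projections onto convex sets. *Pure and Applied Functional Analysis* **8** (2023) 1603-1620.

[6] Censor, Y., Lent, A. Cyclic subgradient projections. *Mathematical Programming* **24** (1982) 233-235.

[7] Dinh, B.V., Thanh, T.T.H., Tuyen, B.T., Chen, J.-S. The variants of projection extragradient algorithms for nonmonotone equilibrium problems in Hilbert spaces. *Optimization Letters* (2026), doi:10.1007/s11590-026-02328-3.

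[8] Iusem, A.N. On some properties of paramonotone operators. *Journal of Convex Analysis* **5** (1998) 269-278.

[9] Iusem, A.N., Sosa, W. Iterative algorithms for equilibrium problems. *Optimization* **52** (2003) 301-316. Numbering refers to the version of May 21, 2001.

[10] Kolobov, V.I., Reich, S., Zalas, R. Finitely convergent deterministic and stochastic iterative methods for solving convex feasibility problems. arXiv:1905.05660.

[11] Rockafellar, R.T. Local boundedness of nonlinear monotone operators. *Michigan Mathematical Journal* **16** (1969) 397-407.

[12] Santos, P., Scheimberg, S. An inexact subgradient algorithm for equilibrium problems. *Computational and Applied Mathematics* **30** (2011) 91-107.

[13] Temlyakov, V.N. Weak greedy algorithms. *Advances in Computational Mathematics* **12** (2000) 213-227.
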